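# Clustering With Overlapping Cannot-Link Constraints: When the Assignment Step Suffices for k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained k-means algorithms alternate between choosing centers and assigning the points to them without violating a constraint. Known reductions of the whole problem to this assignment step take time exponential in k. We study when the step suffices in time polynomial in k, under must-link constraints, a minimum separation constraint, and cannot-link constraints that may overlap.

Given a constant-factor solver for the assignment step, we obtain three algorithms. If the cannot-link graph on the must-link components has maximum degree Δ, we get ratio O(Δ) from 2^{O(Δ)}·poly(n) solver calls. If it is χ-colorable, we get ratio O(χ/η) with (1+η)k clusters from 2^{O(χ/η)}·poly(n) calls. If it is bipartite, polynomially many calls give expected ratio O(k log k) for k-means and O(log k) for k-median. Graphs of bounded treewidth have an exact polynomial solver, so there the results are unconditional.

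Unless P = NP, the k-means ratios have the best possible order in Δ and in η, and the best possible exponent of k, already on forests. Once odd cycles are allowed, no ratio polynomial in k is achievable, even at treewidth two, where feasibility and assignment are both easy.

**Keywords:** k-means clustering, constraints, approximation algorithms.

## 1 Introduction and Motivation

Must-link and cannot-link constraints are a standard way of giving background knowledge to k-means [25]. Davidson and Ravi [9] examined when such constraints can be satisfied at all. Cannot-link constraints encode graph coloring, so they advised against insisting on feasibility in every iteration. They later identified easy constraint sets, such as those of small degree [10]. Feasibility, however, says nothing about the quality of a clustering.

Later work on quality is of three kinds.

1. Practical methods solve the assignment step by integer programming or recoloring, and move the centers heuristically [4, 23]. They have no approximation guarantee.
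2. Ding and Xu [11], followed by [5, 14], reduce general constrained problems to the assignment step. This is the work closest to ours. Its ratios are excellent, but its running time is exponential in k.
3. Algorithms that are polynomial in k restrict the constraints. Jia et al. [19] give an O(log k)-approximation for k-means with must-link constraints only. For k-center, ratio 2 is known when the cannot-link constraints form disjoint cliques [16, 20].

We know of no earlier guarantee for k-means with overlapping cannot-link constraints in time polynomial in k. This paper makes the following contributions.

- We reduce constrained k-means with any k to assignment problems with O(Δ) centers, losing a factor O(Δ) (Theorem 3.1). The reduction is deterministic, takes time 2^{O(Δ)}·poly(n), and applies to every cannot-link graph of maximum degree Δ.
- We remove the degree bound in two ways: by allowing (1+η)k clusters when the chromatic number is bounded (Theorem 3.2), or by requiring the graph to be bipartite (Theorem 4.1).
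- We prove lower bounds on graphs whose assignment step is polynomial (Theorems 5.1 and 5.2). Choosing the centers is therefore a separate source of intractability, which feasibility analysis does not detect.
- We derive dichotomies for graph classes with natural closure properties (Theorem 6.1). For example, unless NP ⊆ BPP, a minor-closed class admits a constant ratio with (1+η)k clusters for every η > 0 exactly when it has bounded treewidth.

Section 2 fixes the notation. Sections 3 and 4 give the algorithms, and Section 5 gives the lower bounds. Section 6 combines them, with a summary in Table 1.

## 2 Definitions of the Clustering and Assignment Problems

The input is a set of rational points in Euclidean space of any dimension, an integer k, and constraints of three types.

**(a) Must-link:** two given points lie in the same cluster.

**(b) Cannot-link:** two given points lie in different clusters.

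**(c) δ-constraint:** points in different clusters are at distance at least δ.

We seek a feasible partition into at most k clusters that minimizes the sum of squared distances to the cluster centers. We write n for the input length. The ε-constraint of [9] is not considered.

A δ-constraint is a conjunction of must-link constraints [9]. We contract each must-link component to a vertex v, placed at its centroid, with weight w_v equal to its size. This lowers the cost of every clustering by the same amount, so approximation ratios carry over. Conversely, coincident must-linked points simulate any polynomially bounded integer weight.

The cannot-link constraints now form the **constraint graph** G = (V,E). A loop makes the instance infeasible, so we assume there is none. We also assume that k ≤ |V| and that the maximum degree Δ is at least 1.

A **solution** is a list of centers, possibly coincident, together with an assignment σ that gives adjacent vertices different members of the list. Its cost is Σ_v w_v d(v,σ(v))². Let OPT be the least cost with k centers. A lower bound of at most |V| on the number of nonempty clusters can be met afterwards by splitting clusters, which never raises the cost. By **k-median** we mean the same weighted problem in a finite metric, with unsquared distances.

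In the **assignment problem** the centers are given. An **α-solver** for G accepts any induced subgraph of G, with its vertices and the centers placed in any metric. It returns an assignment within factor α of the best one, or reports that none exists. Dynamic programming gives a polynomial 1-solver when G has bounded treewidth. Bipartite matching gives one when G is a disjoint union of cliques.

We use the following form of the ellipsoid method.

**Fact 2.1** ([15, Chapter 6]). *Suppose a procedure, given a rational point of ℝ^m, either stops or returns a violated linear inequality of encoding length at most φ. Then, with poly(m,φ) time and queries, one can either make it stop or collect inequalities that have no common solution.*

## 3 Reducing k-Means to the Assignment Step

### 3.1 Overview

Throughout this section G is s-colorable and q ≥ 2s is an integer. For the main result we take s = Δ+1 and q = 2s.

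A vertex of degree at most Δ can always use one of any Δ+1 centers, a fact also exploited in [4]. We therefore cut the space into cells that hold O(q) centers each, and treat each cell by enumeration. A cell may *defer* a vertex to a nearby reserve of s centers. The difficulty is that the right cells depend on the unknown optimum, and the reserves must come out of the same budget k.

We obtain the cells from a fractional placement of the centers. If that placement cannot be rounded, the solver's answers yield an inequality that cuts it off. This round-or-cut strategy comes from [2, 6].

### 3.2 A Random Partition for Squared Distances

The usual random partitions separate two points with probability proportional to their distance [3]. We need the square of the distance. The proof adapts region growing [13] and the duality argument of [7].

**Lemma 3.1.** *Let (J,μ) be a finite metric in which every open ball of radius 3 has at most N points. In polynomial time one can compute a distribution on polynomially many partitions of J such that all parts have diameter less than 2, and any a, b are separated with probability at most 4Nμ(a,b)².*

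**Proof:** Give each pair a rational length λ with μ² ≤ λ ≤ 2μ². Call a pair *far* if μ ≥ 1 and *short* otherwise. For any weights f ≥ 0 on the pairs, we first find one partition whose separated pairs have total weight at most 2NΣfλ. Far pairs have λ ≥ 1, so only short pairs need attention.

Let X be the set of points not yet placed. If X has no far pair, make it the last part. Otherwise let D be the shortest-path metric on X with lengths λ. Choose a far pair u, u′ minimizing ρ = D(u,u′). If a shortest path between them has m edges, then Cauchy–Schwarz gives mρ ≥ 1.

Draw r uniformly from (0,ρ), and consider the D-balls of radius r around u and around u′. For each of the m+1 points on the path, its probabilities of lying in the two balls sum to 1. Hence one of the balls, say the ball A around u, satisfies

E|A| ≥ (m+1)/2 ≥ 1/(2ρ).

By the minimality of ρ, every point of A is at μ-distance less than 1 from u.

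Let F be the set of short pairs in X with an endpoint at μ-distance less than 1 from u. Every short pair of X that A separates lies in F, and a pair is separated with probability at most λ/ρ. So for some r the separated short pairs weigh at most 2|A|Σ_F fλ. Make this A a part, remove it from X, and repeat.

Whenever a pair {a,b} lies in F, the set A lies in the open μ-ball of radius 3 around a. The sets A are disjoint, so the pair is charged at most 2Nfλ in total. This gives the required partition.

Now consider the following system in variables f ≥ 0 and z:

z ≥ 1 + 2NΣfλ,

z ≤ f(pairs separated by 𝒫) for every partition 𝒫 with diameters less than 2.

The procedure above finds a violated inequality at every point. By Fact 2.1, polynomially many partitions already make the system infeasible. By linear programming duality, some distribution on these partitions separates each pair with probability at most 2Nλ, and a linear program finds it. ∎

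### 3.3 Fractional Solutions and Sites

Fix a guess B ≥ 0. A **target** is a solution of cost at most B with exactly k centers, possibly unused, all at vertices. Moving each optimal center to a member of its cluster, drawn in proportion to weight, doubles the expected cost. So a target exists whenever B ≥ 2·OPT.

Let Q be the polytope, in variables x_{vp} and y_p for v, p ∈ V, given by

Σ_p x_{vp} = 1,  0 ≤ x_{vp} ≤ y_p,  Σ_p y_p = k,  Σ_{v,p} w_v d(v,p)² x_{vp} ≤ B.

A target defines a point (x\*,y\*) of Q, where y\*_p counts its centers at p. We write o(v) for the vertex that carries the center of v.

Given any (x,y) ∈ Q, we apply the filtering of Charikar et al. [8]. Put r_v = (2Σ_p x_{vp}d(v,p)²)^{1/2} and scan the vertices by nondecreasing r_v. Make v a **site** unless an earlier site is within distance 2r_v. Let J be the set of sites and π(v) a site nearest to v. Let Y_j = y(π^{-1}(j)) be the **mass** of site j.

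**Lemma 3.2.** *Every site has mass at least 1/2, and Σ_v w_v d(v,π(v))² ≤ 8B. Every target satisfies Σ_v w_v d(π(v),π(o(v)))² ≤ 72B.*

**Proof:** By Markov's inequality, the closed ball of radius r_j around a site j has y-value at least 1/2. All other sites are farther than 2r_j from j, so π maps this ball to j. The second claim follows from d(v,π(v)) ≤ 2r_v. For the third,

d(π(v),π(o(v))) ≤ 2d(π(v),o(v)) ≤ 2d(π(v),v) + 2d(v,o(v)).  (3.1)

Squaring and summing gives at most 8(8B+B). ∎

From now on each vertex v is moved to π(v). A solution of cost C for the moved vertices costs at most 2C+16B for the original ones.

There are at most 2k sites. If k < q, we call the solver on each of the 2^{O(k)} multisets of k sites. When a target exists, this gives cost O(αB). We therefore assume k ≥ q.

### 3.4 Cells and a Valid Inequality

For a site i, let R(i) be the least radius at which the closed ball around i has mass at least q. Then |R(i)−R(j)| ≤ d(i,j). For distinct sites define

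μ(i,j) = 12·d(i,j) / (d(i,j)+R(i)+R(j)).

This variant of the Steinhaus transform is a metric. Indeed, let a = d(i,j) and b = d(j,l). Since R(j) is at most both b+R(l) and a+R(i),

μ(i,l)/12 ≤ (a+b)/(a+b+R(i)+R(l)) ≤ a/(a+R(i)+R(j)) + b/(b+R(j)+R(l)).

For i ≠ j, the bound R(j) ≤ R(i)+d(i,j) gives

μ(i,j) < 3 ⇒ d(i,j) < R(i),  and  μ(i,j) < 2 ⇒ d(i,j) < R(i)/2.  (3.2)

The open ball of radius R(i) around i has mass less than q, so it contains fewer than 2q sites. Lemma 3.1 therefore applies with N = 2q. We call the parts of the resulting random partition 𝒫 **cells**.

In each cell K fix a site a. By (3.2), either Y(K) < q, or R(a) = 0 and K = {a}. Choose a site e_K at distance exactly R(a) from a. For i ∈ K, (3.2) shows that d(i,a) is at most half of both R(i) and R(a). It follows that

R(i)/3 ≤ d(i,e_K) ≤ 2R(i).  (3.3)

Let V_K = π^{-1}(K). For an integer 0 ≤ t < 2q, define h_K(t) as follows. For every multiset of at most t sites of K, call the solver on G[V_K] with these centers and s additional *virtual* centers at e_K. Let h_K(t) be the least cost returned. Vertices assigned to virtual centers are **deferred**. Since |K| ≤ 2q, this takes 2^{O(q)} calls.

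Put h_K(t) = 0 for t ≥ 2q, so that h_K is nonincreasing. For real τ ≥ 0 define

g_K(τ) = min { E h_K(T) : T is a random element of {0,…,2q} with E T ≤ τ }.

The function g_K is convex and piecewise linear, and g_K ≤ h_K at the integers.

**Lemma 3.3.** *Let U = c₀αqB for a suitable absolute constant c₀. Every target satisfies E_𝒫 Σ_{K∈𝒫} h_K(y\*(V_K)) ≤ U.*

**Proof:** Move the centers of the target by π. Only cells that receive fewer than 2q centers contribute. In such a cell, a vertex keeps its center if that center is in the cell. The other vertices are spread over the virtual centers by an s-coloring of G. This assignment is feasible.

Let i = π(v) and j = π(o(v)). If i = j, then v pays nothing. Otherwise, by Lemma 3.1 and (3.3), its expected payment is at most

w_v (d(i,j)² + 8qμ(i,j)²·4R(i)²) = O(q)·w_v d(i,j)²,

because μ(i,j)R(i) ≤ 12d(i,j). Lemma 3.2 bounds the sum by O(qB), and the solver loses a factor α. ∎

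Hence the vector y′ = y\* of every target satisfies the convex inequality

E_𝒫 Σ_{K∈𝒫} g_K(y′(V_K)) ≤ U.  (3.4)

Suppose the current y violates (3.4). Replacing each g_K by a linear piece that is tight at y gives a linear inequality separating y from all targets. Its coefficients are computed from the input, B, J, π, R and the choice of pieces. Their encoding length is thus polynomial in n, whatever the encoding length of y.

### 3.5 Distributing the Centers Among the Cells

Suppose now that y satisfies (3.4) and that a target exists. By Lemma 3.3, some partition in the support satisfies

Σ_K g_K(Y(K)) + Σ_K h_K(y\*(V_K)) ≤ 2U.  (3.5)

Fix this partition. For a site j, let 𝒩(j) be the family of cells that meet the closed ball of radius R(j) around j. Their total mass is at least q. By (3.2), all their sites are within 2R(j) of j.

Scan the sites by nondecreasing R(j), and declare 𝒩(j) a **reserve** if it shares no cell with an earlier reserve. There are at most k/q reserves. Every 𝒩(i) shares a cell with a reserve 𝒩(j) for which R(j) ≤ R(i). Consequently,

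for every site i, some reserve has all its sites within 6R(i) of i.  (3.6)

A **plan** gives each cell an integer t_K with 0 ≤ t_K < 2q. Its **price** is Σ h_K(t_K). Its **size** counts the centers needed when every reserve must have at least s:

size = Σ_{reserves Γ} max{s, Σ_{K∈Γ} t_K} + Σ_{K in no reserve} t_K.

**Lemma 3.4.** *(a) Some plan has Σ t_K ≤ k and price at most 4U. (b) If q = 2s, some plan has size at most k and price at most 48U.*

**Proof:** We first find random integers T_K in {0,…,2q−1} with

E T_K ≤ Y(K)  and  E h_K(T_K) ≤ 2g_K(Y(K)).

If Y(K) < q, take the variable T attaining g_K(Y(K)) and condition on T < 2q. This event has probability at least 1/2, and conditioning on it does not raise the mean. Otherwise K = {a} and e_K = a. Then h_K vanishes and we take T_K = 0.

(a) Put t°_K = min{y\*(V_K), 2q−1}. Since h_K is nonincreasing, h_K(t°_K) ≤ h_K(y\*(V_K)) + E h_K(T_K). Now apply (3.5).

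(b) If t° gives every reserve at least s centers, its size is at most k and we are done. Otherwise some reserve Γ₀ gets fewer than s. We use t° on Γ₀ only. There it has size s, although Γ₀ has mass at least 2s. This saving will pay for rounding all the other cells.

Divide the other cells into *groups*. Each remaining reserve is a group, and so is each cell outside the reserves. Use the T_K, drawn independently, on these cells.

Consider a reserve of mass m ≥ 2s, and let T be the sum of its T_K. Double the probability of each outcome with T < s and renormalize. No probability more than doubles. The new expected size of the reserve is at most m, because 2(s−m) ≤ −m ≤ T−m implies

E[ 2(s−m)·1_{T<s} + (T−m)·1_{T≥s} ] ≤ E[T−m] ≤ 0.

Together with Γ₀, we now have a random plan of expected size at most k−s and expected price at most 4U+8U = 12U.

Choose a distribution for each group so as to minimize the expected price, subject to this bound on the expected size. This linear program has one equation per group and one further constraint. A basic optimal solution is therefore deterministic on all groups but at most one.

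Let c be the expected size of the exceptional group. Apply the same argument to its cells, under the constraint EΣt_K ≤ c. At most one cell remains random, between two values t′ < t″.

Choose t′ if its probability is at least 1/4, and t″ otherwise. The price grows by a factor of at most 4. The chosen value exceeds its mean by less than 2q/4 = s. So the exceptional group has size at most c+s, and the whole plan has size at most k. ∎

### 3.6 The Algorithm

For a given partition, a knapsack dynamic program finds the cheapest plan under either condition of Lemma 3.4. It first tabulates the best price for each total within each reserve, and then combines the tables. Figure 1 shows the resulting algorithm for s = Δ+1 and q = 2s.

> For B = 0 and each power of two between 2^{−poly(n)} and 2^{poly(n)}, run the ellipsoid method, answering a query (x,y) as follows.
>
> 1. If (x,y) ∉ Q, return a violated constraint.
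> 2. Compute the sites. If k < q, enumerate the centers, record the best solution and stop.
> 3. Compute the distribution of 𝒫 and all tables h_K. If (3.4) fails, return the corresponding linear inequality.
> 4. Over all partitions in the support, find the cheapest plan of size at most k.
> 5. In each cell, open the real centers attaining h_K(t_K), and keep the assignment of the vertices that are not deferred. Add centers at sites of each reserve until it has at least s.
> 6. Take the deferred vertices one at a time. Assign each to a center that none of its neighbors uses, in the reserve given by (3.6). Record the solution and stop.
>
> Output the cheapest recorded solution, or report infeasibility if there is none.

*Figure 1: Reduction of constrained k-means to its assignment step*

Step 5 opens at most k centers. Different cells use different centers, so it creates no conflict. Step 6 always succeeds, because a reserve has at least Δ+1 centers. By (3.3) and (3.6), a deferred vertex at site i ∈ K travels at most 6R(i) ≤ 18d(i,e_K). The cost is thus at most 324 times the price.

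For a feasible instance, one guess satisfies 2·OPT ≤ B ≤ 4·OPT. For this guess a target satisfies every returned inequality, so by Fact 2.1 the procedure stops. By Lemma 3.4(b), the recorded solution costs O(αq)·OPT. We have proved the following.

**Theorem 3.1.** *Let G have maximum degree Δ and an α-solver. For every k, a deterministic algorithm finds a solution with at most k clusters and cost O(αΔ)·OPT, or correctly reports infeasibility. It uses 2^{O(Δ)}·poly(n) time and solver calls, each call with at most 5(Δ+1) centers.*

For a χ-colorable graph of any degree, take s = χ and q = ⌈χ/η⌉. Use the cheapest plan with Σt_K ≤ k, whose price is bounded by Lemma 3.4(a). Open χ new centers at one site of each reserve, which adds at most χk/q ≤ ηk centers. Send each deferred vertex to the reserve given by (3.6), and choose among the new centers there by a χ-coloring of G. The solver itself supplies this coloring. The cost analysis is unchanged.

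**Theorem 3.2.** *Let G be χ-colorable with an α-solver, and let 0 < η ≤ 1/2. For every instance that is feasible with k clusters, a deterministic algorithm finds a solution with at most (1+η)k clusters and cost O(αχ/η)·OPT. It uses 2^{O(χ/η)}·poly(n) time and solver calls.*

## 4 Bipartite Constraint Graphs

### 4.1 Overview

When G is bipartite, two coincident centers can serve any set of vertices. We show that in a tree metric there is a near-optimal solution in which every subtree either contains such a pair or has its centers in positions known in advance. No degree bound and no extra clusters are then needed. The fixed order of positions that we use is in the spirit of the online median ordering of [22].

### 4.2 Ultrametrics

Consider a rooted tree whose internal nodes have at least two children. We identify each node t with its set of leaves. Nodes have labels ω(t), which are zero at the leaves, positive elsewhere, and nondecreasing toward the root. The vertices of G sit at the leaves, at least one at each, and centers must also be leaves. Assigning v to a center costs w_v times the label of their lowest common ancestor. We write t⁺ for the parent of t and W(t) for the total weight in t.

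**Lemma 4.1.** *If G is bipartite and has an α-solver, this problem has a 4α-approximation that uses polynomial time and polynomially many solver calls.*

**Proof:** At each internal node fix a child of largest weight, called the *heavy* child. The *leader* of t is the leaf reached from t by following heavy children. For a leaf j, let t_j be the highest node that it leads. Its *score* is W(t_j)·ω(t_j⁺), or ∞ if t_j is the root.

Order the leaves by decreasing score, breaking ties in a fixed way. If j ∈ t is not the leader of t, then t_j⁺ ⊆ t. So the leader comes first among the leaves of t. We modify an optimal solution in two steps, always moving a center together with its cluster.

*Step 1: every node that contains a center has one at its leader.* Process the nodes from the bottom up. Suppose that t contains a center but its heavy child t′ does not. Move one center from the last occupied leaf of t to the leader of t. Since leaders come first, the property is preserved below t.

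Only vertices in the child that lost the center can pay more, so the cost rises by at most W(t′)ω(t). Earlier moves did not change the number of centers in t or t′. Thus t′ is a maximal node without centers in the optimal solution, and its vertices paid at least W(t′)ω(t) there. Such nodes are disjoint, so the cost is now at most 2·OPT.

*Step 2: every node is doubled or canonical.* A node is *doubled* if one of its leaves has at least two centers. It is *canonical* if its centers occupy an initial segment of its leaves, one center each. Consider the minimal nodes that are neither. They are disjoint, and all their proper descendants are canonical.

Let t be such a node, j its last occupied leaf, and j′ an earlier unoccupied leaf of t. Neither j nor j′ leads t. By Step 1, the node t_{j′} ⊂ t has no center, so its vertices pay at least the score of j′.

Move the center at j to the leader of t_j⁺, which is already occupied. Only vertices in t_j can pay more. The increase is at most the score of j, and hence at most the score of j′. Afterwards t and its ancestors are doubled, and each descendant of t is doubled or canonical. Treating all these nodes at most doubles the cost, which is then at most 4·OPT.

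*The dynamic program.* Let A(t,c) be the solver's cost for the vertices in t, given one center on each of the first c leaves of t and two virtual centers at a leaf of t⁺∖t. The root gets no virtual centers, and impossible entries are ∞.

For a leaf, let D(t,c) be 0 if c ≥ 2 and ∞ otherwise. For an internal node, let D(t,c) be the least sum of one A-entry or D-entry per child, with counts summing to c and with at least one D-entry. These values are computable by a knapsack recurrence. Take the best entry of the root with c ≤ k.

In the modified solution, the maximal undoubled nodes are canonical. A vertex that leaves such a node t pays at least w_v ω(t⁺), and all these vertices fit on the two virtual centers. So the best entry is at most 4α·OPT.

Conversely, every entry of the root yields a solution of no greater cost. Send the vertices deferred from t to a doubled leaf of t⁺. Then split all vertices served at a doubled leaf according to the bipartition of G. ∎

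### 4.3 General Metrics

Assume k ≥ 2. Compute a constant-factor solution of the unconstrained problem [18], and move every vertex to its nearest center. Let L be the set of at most k occupied positions. As in (3.1), restricting the centers to L loses only a constant factor. We may also replace the distances on L by a rational metric d within a factor of 2.

For k-median, Fakcharoenphol, Rao and Talwar [12] sample an ultrametric d_T ≥ d on L with E d_T(a,b) = O(log k)·d(a,b). We apply Lemma 4.1 to d_T.

For k-means we need to control the second moment. For each integer i, set all distances below 2^i/k to zero and let d_i be the resulting shortest-path pseudometric. Then d_i ≤ d ≤ d_i + 2^i. Identify the points at d_i-distance zero, and sample a partition by applying Lemma 3.1 to d_i/2^i with N = k. Its parts have d-diameter less than 3·2^i.

For a ≠ b, put d_T(a,b) = 6·2^i for the largest i at which a and b are separated. Only polynomially many values of i matter. The function d_T is an ultrametric with d_T ≥ d, and

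E d_T(a,b)² ≤ Σ_{i: 2^i ≤ k·d(a,b)} 36·4^i · min{1, 4k·d(a,b)²/4^i} = O(k log k)·d(a,b)².

We apply Lemma 4.1 with the labels d_T², which gives the following.

**Theorem 4.1.** *Let G be bipartite, of any degree, with an α-solver, and let k ≥ 2. A randomized algorithm using polynomial time and polynomially many solver calls finds a solution with at most k clusters. Its expected ratio is O(αk log k) for k-means and O(α log k) for k-median.*

## 5 Hardness of Choosing the Centers

### 5.1 Overview

The graphs in this section have treewidth at most two, so both feasibility and assignment are polynomial. Every constructed instance is feasible. All weights are polynomially bounded and can be simulated by must-link constraints.

### 5.2 Forests

A *caterpillar* is a path with pendant leaves. We reduce from the following problem, which is NP-hard for some constant 0 < γ < 1. It is the gap form of the APX-hardness result of [1].

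**Gap Cubic Vertex Cover**

*Instance:* A cubic graph H with m edges, and an integer τ ≤ |V(H)|.

*Question:* Does H have a vertex cover of size τ, or is every vertex cover larger than τ+γm?

**Theorem 5.1.** *There is a constant c > 0 such that each of the following is NP-hard for k-means when G is a forest of caterpillars:*

*(a) ratio cΔ at maximum degree Δ, for every sufficiently large Δ;*

*(b) ratio c/η with (1+η)k clusters, for every sufficiently small η > 0;*

*(c) ratio k^{1−ξ}, for every fixed 0 < ξ < 1.*

**Proof:** Fix an integer ℓ ≥ 10. We work in ℝ^{V(H)}, with unit vectors **e**_a. Each edge {a,b} of H carries the *posts*

z_i = (ℓ−i)**e**_a + i**e**_b,  0 ≤ i ≤ ℓ.

Edges that meet share their end post. Distinct posts are at distance at least √2, and posts of disjoint edges are at distance at least ℓ.

A *heavy* vertex has weight mℓ². Put an isolated heavy vertex at every post. Let k be the number of posts plus τ, so that k ≤ m(ℓ+1).

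For each edge of H create a path x_1,…,x_ℓ of unit-weight vertices, with x_i placed at z_i. The *list* of x_i is {z_{i−1},z_i}∖{z_0,z_ℓ}. For every post of this edge or an adjacent edge that is not in the list, attach to x_i a heavy leaf located at that post. The result is a forest of caterpillars of maximum degree at most 5ℓ+3.

Suppose H has a cover of size τ. Open one center at each post for the heavy vertices, and a second center at ℓ**e**_a for each a in the cover. On each edge, either send every x_i to z_{i−1} or send every x_i to z_i, using the second center at a covered end. The cost is at most 2mℓ.

Suppose instead that every cover is larger than τ+γm. Assume that some solution with at most k+γm/2 centers costs less than γmℓ²/200. Then each heavy vertex is within 1/2 of its center. For each post, call the center of its isolated heavy vertex *principal*. The remaining centers, at most τ+γm/2 in number, are *extra*.

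An extra center *serves* an edge if it is within ℓ/5 of one of its posts. Such a center has a coordinate of at least 0.3ℓ at an endpoint of that edge. Its coordinates outside the two endpoints are at most 0.2ℓ. Hence the index of its largest coordinate covers all the edges that it serves. It follows that more than γm/2 edges are unserved.

Consider an unserved edge, and suppose that each x_i is within ℓ/10 of its center. That center is then principal, for a post z of this edge or an adjacent one. If z were not in the list of x_i, the leaf of x_i at z would need a second center within 1/2 of z. That center would be extra and would serve the edge.

So every x_i uses the principal center of a post in its list. This forces x_1 to z_1, then x_2 to z_2, and so on up to x_{ℓ−1}, which leaves no center for x_ℓ. Each unserved edge therefore costs at least ℓ²/100, contradicting the assumed cost.

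We have obtained a gap of γℓ/400, even with γm/2 additional centers. For (a), take ℓ = ⌊(Δ−3)/5⌋. For (b), take ℓ = ⌊γ/(2η)⌋−1, so that ηk ≤ γm/2. For (c), let ℓ be a sufficiently large fixed power of m. ∎

### 5.3 Odd Cycles

The Exponential Time Hypothesis (ETH) [17] implies that 3-SAT with N variables cannot be solved in time 2^{o(N)}.

**Theorem 5.2.** *Fix an odd cycle C and a constant c ≥ 1. It is NP-hard to approximate k-means or k-median within k^c, even when the points lie on a line and every block of G is an edge or a copy of C. Under ETH, this ratio cannot be achieved on such instances in time 2^{o(Δ)}·poly(n), even when Δ ≤ 2k.*

**Proof:** Take a 3-SAT formula with N variables, in which no clause contains a variable together with its negation. Let Λ ≥ 4 be an integer. Put u_i = iΛ and v_i = iΛ+1 for 1 ≤ i ≤ N, and let k = 3N. *Light*, *medium* and *heavy* vertices have weights 1, Λ² and Λ⁴.

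For each variable i, create a medium vertex at u_i with two heavy leaves, one at u_i and one at v_i.

For each clause, create a light vertex x at u_1, with a heavy leaf at every u_i and every v_i. For z ∈ {u_i,v_i}, a *z-petal* is a copy of C through x whose other vertices are new medium vertices at u_i, each with its own heavy leaf at z. Give x a u_i-petal unless the clause contains the negation of variable i. Give x a v_i-petal unless the clause contains variable i unnegated. The maximum degree is at most 6N.

Suppose the formula has a satisfying assignment. Open one center at each u_i and each v_i. Add a second center at u_i if variable i is true, and at v_i if it is false. The medium vertex created for variable i uses the doubled position.

Send each x to the doubled position of a variable i that satisfies its clause. The only petal of x for this i has its leaves at the doubled position. We color that petal with the three centers of variable i. For every other petal, the path that remains after deleting x alternates between the two coincident centers of its variable.

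No leaf now has its neighbor on the only center at the leaf's position. So all leaves can be served at cost zero, and the total cost is at most |V|N²Λ².

Conversely, suppose a solution costs less than Λ⁴/9. Then heavy vertices are within 1/3 of their centers, and medium vertices are within Λ/3. The three vertices created for variable i use three distinct centers, all within Λ/3 of u_i. As k = 3N, each variable owns exactly three centers and there are no others. Call variable i true if two centers are within 1/3 of u_i.

A clause vertex x uses a center of some variable i. Let z = v_i if this variable is true, and z = u_i otherwise. Exactly one center is within 1/3 of z, and all heavy leaves at z use it. If x had a z-petal, that odd cycle would be colored by the two remaining centers. So x has no z-petal, which means that variable i satisfies the clause.

The gap Λ²/(9|V|N²) exceeds k^c for a polynomially large Λ. For k-median, use the weights 1, Λ and Λ². The two cost bounds become |V|NΛ and Λ²/3. The claim under ETH follows from Δ ≤ 6N. ∎

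Thus the factor 2^{O(Δ)} in Theorem 3.1 cannot be improved to 2^{o(Δ)} under ETH. Likewise, bipartiteness cannot be dropped from Theorem 4.1 unless NP ⊆ BPP.

## 6 Classification of Constraint Graphs

The remaining obstacle is the assignment step itself. Theorem 8.1 in the appendix shows that k-means is inapproximable on planar graphs of maximum degree 3, already for k = 3.

**Theorem 6.1.** *Assume NP ⊄ BPP. Consider randomized polynomial-time algorithms for k-means with constraint graph in a class 𝒢, where k is part of the input.*

*(a) Let 𝒢 be closed under topological minors. A constant ratio with (1+η)k clusters is achievable for every fixed η > 0 if and only if 𝒢 has bounded treewidth.*

*(b) Let 𝒢 be closed under topological minors and have bounded degree. A constant ratio with k clusters is achievable if and only if 𝒢 has bounded treewidth.*

*(c) Let 𝒢 have bounded treewidth and be closed under subgraphs, disjoint unions, and gluing two graphs at one vertex. A ratio polynomial in k with k clusters is achievable if and only if all graphs in 𝒢 are bipartite.*

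**Proof:** Graphs of treewidth at most a fixed w are (w+1)-colorable and have a polynomial 1-solver. Theorems 3.2, 3.1 and 4.1 therefore give the three algorithms.

A class of unbounded treewidth has every planar graph as a minor of some member [24]. A minor of maximum degree 3 is also a topological minor. So in (a) and (b) such a class contains all planar graphs of maximum degree 3, and Theorem 8.1 applies. For k = 3, a value η < 1/3 allows no extra cluster.

In (c), a class with a non-bipartite member contains an odd cycle C. It then contains all the graphs of Theorem 5.2. ∎

Table 1 collects the results for k-means. Its lower bounds are NP-hardness results, and the treewidth, Δ and η are treated as constants in the running time.

| Constraint graph | Clusters | Best polynomial-time ratio |
|---|---|---|
| Forest or bounded treewidth, degree at most Δ | k | Θ(Δ) |
| Forest or bounded treewidth, any degree | (1+η)k | Θ(1/η) |
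| Forest, or bipartite of bounded treewidth | k | between k^{1−ξ} and O(k log k) |
| Treewidth two, any degree | k | not polynomial in k |
| Planar, degree at most 3 | 3 | n^{Ω(1)} |

*Table 1: Approximability of constrained k-means*

## 7 Conclusion and Future Work

An efficient assignment step yields approximation guarantees for constrained k-means, for every k, in three situations: bounded degree, bounded chromatic number with a few extra clusters, and bipartite constraints. It does not do so in general. Even at treewidth two, where feasibility and assignment are easy, the placement of the centers can encode satisfiability.

We leave three questions open. Does k-median on forests admit a constant ratio? Can k-means on forests be approximated within O(Δ) in time polynomial in Δ? Finally, our lower bounds use weights, and hence must-link constraints. Are better ratios possible under cannot-link constraints alone?

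## 8 Appendix

We reduce from the following NP-complete problem [21], using list-coloring gadgets of the usual kind.

**Planar 3-SAT**

*Instance:* A CNF formula with at most three literals per clause, whose variable–clause incidence graph is planar.

*Question:* Is the formula satisfiable?

**Theorem 8.1.** *For some constant c > 0, it is NP-hard to approximate k-means within n^c on feasible instances in which k = 3 and G is planar of maximum degree 3.*

**Proof:** Repeat literals so that each clause has exactly three. We first build a list-coloring instance with colors 1, 2 and 3.

Replace each variable by a path whose vertices have the list {1,2}. The two colorings of this path are the truth values. Replace each clause by a vertex with the list {1,2,3}.

Join the clause vertex by a connecting path to the variable of its j-th literal, for j = 1, 2, 3. Each connecting path starts at its own vertex of the variable path, in the order of the planar embedding. The parity of the starting vertex and the lists of the inner vertices are chosen as follows.

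| j | Color of the start when the literal is false | Lists of the inner vertices, in order |
|---|---|---|
| 1 | 2 | {2,3}, {1,3} |
| 2 | 1 | {1,3}, {2,3} |
| 3 | 1 | {1,3} |

The last inner vertex of path j can always take color j. It can avoid color j exactly when the literal is true. So a list coloring exists if and only if the formula is satisfiable.

Identify the colors 1, 2, 3 with the positions 0, 1, Λ on a line, where Λ ≥ 4. Put an isolated vertex of weight Λ⁴ at each of these positions, and place all the vertices built above at 0. Those with the list {1,2} get weight Λ², and the others get weight 1. To each vertex with the list {1,3} or {2,3}, attach a leaf of weight Λ⁴ at the position of the missing color.

The graph is planar, has maximum degree 3, and contains no K₄. By Brooks' theorem the instance is feasible.

A list coloring gives a solution of cost at most |V|Λ². Conversely, consider a solution of cost less than Λ⁴/9. It has one center within 1/3 of each of the three positions, and every vertex of weight Λ⁴ uses the center of its own position. No vertex of weight Λ² uses the center near Λ. The solution is therefore a list coloring.

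Taking Λ = |V| gives a gap of |V|/9, which is n^{Ω(1)}. ∎
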